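# A SHORT CONVERGENCE PROOF FOR THE MULTIPLICATIVE SCHWARZ PRECONDITIONED INEXACT NEWTON ALGORITHM NEAR A ROOT

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the local convergence and rate theorems of Liu and Keyes for the multiplicative Schwarz preconditioned inexact Newton (MSPIN) algorithm. As in their work, the system is continuously differentiable, its Jacobian and the diagonal blocks of that Jacobian are nonsingular at the root, the subproblems are solved exactly, and the line search parameter is small. A single residual inequality shows that, near the root, every trial step shorter than a fixed length is accepted. Convergence from the same starting points as in their theorem follows, and so does the eventual acceptance of full steps. The same inequality gives superlinear convergence if the forcing terms tend to zero, and quadratic convergence if they are of the order of the residual and the Jacobian is Lipschitz near the root. No Lipschitz condition on the gradient or Hessian of the merit function is assumed.

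**Key words.** nonlinear preconditioning, multiplicative Schwarz, inexact Newton method, backtracking, local convergence

**AMS subject classifications.** 65H10, 65N22, 65N55

## 1. Introduction

Newton's method can stall when a few components of a system are much more nonlinear than the rest. Nonlinear preconditioning addresses this by replacing the equation

$$F(x)=0,\qquad x\in\mathbb R^n, \tag{1.1}$$

with an equation $\mathcal F(x)=0$ built from solutions of smaller subproblems. In the additive method ASPIN of Cai and Keyes [2], the subproblems are independent. In the multiplicative method MSPIN of Liu and Keyes [10], they form one block Gauss–Seidel sweep. Both methods apply an inexact Newton iteration with backtracking to $\mathcal F$, and both use only an approximation of its Jacobian.

Local convergence and convergence rates were established for ASPIN by An [1] and for MSPIN by Liu and Keyes [11, Theorems 3.4 and 4.3]. The proof in [11], the only earlier one for MSPIN known to us, has three stages. First, the existence of $\mathcal F$ is taken from [10], its derivative is obtained as a product from the secant formulas of [6, 8], and the product is converted to block form. Second, a step length bound from [1] is combined with an induction and an argument by contradiction to prove convergence. Third, another theorem from [1] shows that full steps are eventually taken, and a separate error analysis gives the rates. The second stage assumes that the merit function $f=\frac12\|\mathcal F\|^2$ has a Lipschitz gradient. The third also assumes that it has a Lipschitz Hessian.

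Here the first stage is replaced by implicit differentiation of a single equation (Lemma 2.2), and the other two by a single inequality (Lemma 3.2). The inequality implies that the line search accepts every trial step of length at most some fixed $\delta>0$. Hence the damping factors stay away from zero and the residual decays geometrically. The Newton steps then become shorter than $\delta$, so damping stops, and the same inequality gives the rates. We obtain all conclusions of the two theorems of [11], on the same ball and from the same starting points, under weaker hypotheses (Assumption 3.1, together with a Lipschitz Jacobian for the quadratic rate). Beyond elementary calculus, we use only the implicit function theorem.

The techniques are classical. The treatment of a nonlinear Gauss–Seidel sweep as one implicit function appears in Ortega and Rheinboldt [13, section 10.3], and implicit differentiation is used for additive preconditioners in [5]. The Jacobian formula (2.3) is due to Liu and Keyes [10]. Controlling backtracking through the residual norm and the continuity of the Jacobian is the method of Eisenstat and Walker [7]. Their argument is the closest antecedent of Lemma 3.2, although it concerns the exact Jacobian and a different acceptance test. Deriving rates from residuals goes back to Dembo, Eisenstat, and Steihaug [4]. Perturbed Jacobians are treated in [3, 9] and, with damping, in [12, Proposition 11]. Our contribution is to show that one estimate of this kind handles both the approximate Jacobian and the line search of MSPIN, so that $f$ never has to be differentiated.

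Section 2 constructs $\mathcal F$ and states the algorithm. Convergence is proved in section 3 and the rates in section 4. Section 5 concludes, and Appendix A shows that the discarded smoothness hypotheses are real restrictions.

## 2. MSPIN

Partition $x=(u_1,\dots,u_N)$ and $F=(\hat F_1,\dots,\hat F_N)$ into $N\ge2$ blocks of matching sizes. A sweep starting at $x$ finds corrections $T_1,\dots,T_N$, in this order, from

$$\hat F_i(u_1-T_1,\dots,u_i-T_i,u_{i+1},\dots,u_N)=0,\qquad i=1,\dots,N.$$

The preconditioned residual is $\mathcal F(x)=T=(T_1,\dots,T_N)$. Let $E_i$ be the coordinate projection of $\mathbb R^n$ onto block $i$, and let $P_i=E_1+\dots+E_i$. The sweep is then the single equation

$$H(x,T):=\sum_{i=1}^N E_iF(x-P_iT)=0. \tag{2.1}$$

Throughout, $\|\cdot\|$ denotes the Euclidean norm or the induced matrix norm.

### 2.1. Basic properties

The standing hypothesis is that of [11].

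**Assumption 2.1.** The function $F$ is $C^1$ on an open neighborhood $U$ of a root $x^*$. With $J=F'$, the matrix $J(x^*)$ and its $N$ diagonal blocks are nonsingular.

Write $z_i(x)=x-P_i\mathcal F(x)$ for the intermediate points of the sweep, and set

$$L(y)=\sum_{i=1}^N E_iJ(y)P_i,\qquad \mathcal L(x)=\sum_{i=1}^N E_iJ(z_i(x))P_i .$$

Thus $L$ is the block lower triangular part of $J$. In place of $\mathcal F'$, MSPIN uses

$$\hat{\mathcal J}(x)=L(z_{N-1}(x))^{-1}J(z_{N-1}(x)). \tag{2.2}$$

We call an open neighborhood $D$ of $x^*$ *admissible* if these objects make sense on it. Precisely, (2.1) has a continuous solution $T=\mathcal F(x)$ on $D$ with $\mathcal F(x^*)=0$, and for each $x\in D$ the points $z_i(x)$ lie in $U$ and the matrices $\mathcal L(x)$ and $L(z_{N-1}(x))$ are invertible.

We use the implicit function theorem in the following form [14, Theorem 9.28]. If a $C^1$ map $H$ vanishes at $(x_0,T_0)$ and $\partial_TH(x_0,T_0)$ is invertible, then near that point the zero set of $H$ is the graph of a $C^1$ function of $x$, whose derivative is $-(\partial_TH)^{-1}\partial_xH$.

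**Lemma 2.2.** *Under Assumption 2.1 an admissible neighborhood exists. On every admissible neighborhood, $\hat{\mathcal J}$ is continuous and $\mathcal F$ is $C^1$, with*

$$\mathcal J(x):=\mathcal F'(x)=\mathcal L(x)^{-1}\sum_{i=1}^N E_iJ(z_i(x)). \tag{2.3}$$

*Moreover, $\mathcal J(x^*)=\hat{\mathcal J}(x^*)$, and this matrix is nonsingular. If $J$ is Lipschitz near $x^*$, then so are $\mathcal J$ and $\hat{\mathcal J}$.*

*Proof.* On the open set where all $x-P_iT$ lie in $U$, the map $H$ is $C^1$, and

$$\partial_xH=\sum_iE_iJ(x-P_iT),\qquad \partial_TH=-\sum_iE_iJ(x-P_iT)P_i .$$

We have $H(x^*,0)=0$, and $-\partial_TH(x^*,0)=L(x^*)$ is block triangular with invertible diagonal blocks. The implicit function theorem therefore defines $\mathcal F$ near $x^*$. Since $z_i(x^*)=x^*$, the other admissibility conditions hold near $x^*$ by continuity.

Now let $x$ belong to any admissible neighborhood, and apply the theorem at $(x,\mathcal F(x))$, where $-\partial_TH=\mathcal L(x)$. Being continuous, $\mathcal F$ coincides near $x$ with the implicit function. Hence it is $C^1$ and satisfies (2.3).

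At $x^*$, both (2.2) and (2.3) equal $L(x^*)^{-1}J(x^*)$. Both are formed from $J$ and the $C^1$ maps $z_i$ by composition, sums, products, and inversion of nonsingular matrices. These operations preserve continuity and local Lipschitz continuity. $\square$

### 2.2. The algorithm

The following is Algorithm 2.1 of [11], with $f=\frac12\|\mathcal F\|^2$.

**Algorithm 2.1 (MSPIN).** Fix $x^{(0)}$, parameters $\alpha,\eta_{\max}\in(0,1)$, and $0<\theta_{\min}<\theta_{\max}<1$. For $k=0,1,\dots$, put $x=x^{(k)}$ and proceed as follows.

1. Evaluate $\mathcal F(x)$ by a sweep. Stop if $\mathcal F(x)=0$.
2. Select a forcing term $\eta=\eta_k\in[0,\eta_{\max}]$ and a direction $d=d^{(k)}$ with
$$\|\mathcal F(x)-\hat{\mathcal J}(x)d\|\le\eta\|\mathcal F(x)\|. \tag{2.4}$$
3. Starting from $\lambda=1$, multiply $\lambda$ by factors in $[\theta_{\min},\theta_{\max}]$ for as long as the following test fails:
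$$f(x-\lambda d)\le f(x)-\alpha\lambda\,\mathcal F(x)^T\hat{\mathcal J}(x)d. \tag{2.5}$$
4. Set $\lambda^{(k)}=\lambda$ and $x^{(k+1)}=x-\lambda d$.

## 3. Local convergence

Let $B_r$ be the open ball of radius $r$ about $x^*$, and put

$$K=\max\{\|\mathcal J(x^*)\|,\|\mathcal J(x^*)^{-1}\|\}\ge1 .$$

**Assumption 3.1.** In addition to Assumption 2.1, the following hold.

- (a) The sweeps return the exact values of $\mathcal F$.
- (b) $\alpha\le(1-\eta_{\max})/16$.
- (c) The ball $B_r$ is admissible, and for all $x\in B_r$:
  - (c₁) $\hat{\mathcal J}(x)$ is invertible and $\|\hat{\mathcal J}(x)^{-1}\|\le2K$;
  - (c₂) $\|\mathcal J(x)-\hat{\mathcal J}(x)\|\le\dfrac{1-\eta_{\max}}{4K(1+\eta_{\max})}$;
  - (c₃) $\|\mathcal F(x)-\mathcal J(x^*)(x-x^*)\|\le\dfrac1{2K}\|x-x^*\|$.

By Lemma 2.2, part (c) holds for every sufficiently small $r$.

Assumption 3.1 of [11] implies ours with the same $r$. On the ball used there, $\mathcal F$ is continuous and the matrices (2.2) and (2.3) are defined, so that ball is admissible. Our (c₁)–(c₃) are contained in conditions (c₃)–(c₅) of [11]. Finally, the bound $\alpha\le(1-\eta_{\max})/(64K^4(3+\eta_{\max}))$ imposed there implies (b), because $K\ge1$.

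Since $K^{-1}\|v\|\le\|\mathcal J(x^*)v\|\le K\|v\|$ for all $v$, condition (c₃) gives

$$\frac1{2K}\|x-x^*\|\le\|\mathcal F(x)\|\le2K\|x-x^*\|,\qquad x\in B_r. \tag{3.1}$$

Define

$$S=\Big\{x\in B_r:\|\mathcal F(x)\|\le\frac r{8K}\Big\},\qquad \mu=\frac{1-\eta_{\max}}4,\qquad \kappa=2K(1+\eta_{\max})\le4K .$$

In this notation, (b) reads $4\alpha\le\mu$ and (c₂) reads $\kappa\|\mathcal J(x)-\hat{\mathcal J}(x)\|\le2\mu$. By (3.1), $S$ is a neighborhood of $x^*$ contained in $\overline B_{r/4}$. Since $\mathcal J$ is uniformly continuous on $\overline B_{3r/4}$, we can fix $\delta>0$ such that

$$\kappa\|\mathcal J(y)-\mathcal J(z)\|\le\mu\qquad\text{for } y,z\in\overline B_{3r/4}\text{ with }\|y-z\|\le\delta. \tag{3.2}$$

**Lemma 3.2.** *Let Assumption 3.1 hold. Let $x\in S$ and $\lambda\in(0,1]$, and let $d$ satisfy (2.4) with $\eta\in[0,\eta_{\max}]$. Then*

$$\|d\|\le\kappa\|\mathcal F(x)\|\le r/2, \tag{3.3}$$

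*so the segment from $x$ to $x-d$ lies in $\overline B_{3r/4}$. Furthermore,*

$$\|\mathcal F(x-\lambda d)\|\le\big(1-\lambda+\lambda(\eta+\varepsilon)\big)\|\mathcal F(x)\|,\qquad \varepsilon:=\kappa\max_{0\le t\le\lambda}\|\mathcal J(x-td)-\hat{\mathcal J}(x)\|. \tag{3.4}$$

*If $\lambda\|d\|\le\delta$, then the test (2.5) is satisfied.*

*Proof.* Write $g=\mathcal F(x)$ and $s=\hat{\mathcal J}(x)d$. By (2.4), $\|s\|\le(1+\eta_{\max})\|g\|$, so (c₁) gives (3.3). The fundamental theorem of calculus yields

$$\mathcal F(x-\lambda d)=(1-\lambda)g+\lambda(g-s)+\int_0^\lambda\big(\hat{\mathcal J}(x)-\mathcal J(x-td)\big)d\;\mathrm dt .$$

Taking norms and using (2.4) and (3.3) proves (3.4).

If $\lambda\|d\|\le\delta$, then $\varepsilon\le3\mu$ by (3.2) and (c₂). Since $\eta\le1-4\mu$, the factor in (3.4) lies in $[0,1-\mu\lambda]$, and so does its square. Using $4\alpha\le\mu$ and $g^Ts\le2\|g\|^2=4f(x)$, we obtain

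$$f(x-\lambda d)\le(1-\mu\lambda)f(x)\le f(x)-4\alpha\lambda f(x)\le f(x)-\alpha\lambda\,g^Ts. \qquad\square$$

**Theorem 3.3.** *Let Assumption 3.1 hold, and let $x^{(0)}\in B_r$ satisfy $\|\mathcal F(x^{(0)})\|\le r/(8K)$. Then Algorithm 2.1 is well defined, its iterates lie in $\overline B_{r/4}$, and there is a constant $q\in(0,1)$ such that, at every step,*

$$\|\mathcal F(x^{(k+1)})\|\le q\,\|\mathcal F(x^{(k)})\|. \tag{3.5}$$

*Either the algorithm stops at $x^*$, or $x^{(k)}\to x^*$ and $\lambda^{(k)}=1$ for all large $k$.*

*Proof.* Suppose that $x=x^{(k)}\in S$ and $g=\mathcal F(x)\ne0$. A direction satisfying (2.4) exists because $\hat{\mathcal J}(x)$ is invertible. For any such direction $d$, Lemma 3.2 shows that all trial points lie in $B_r$ and that a rejected $\lambda$ must exceed $2\delta/r$. Each rejection multiplies $\lambda$ by a factor in $[\theta_{\min},\theta_{\max}]$. The line search therefore ends, with

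$$\lambda^{(k)}\ge\lambda_*:=\min\{1,\,2\theta_{\min}\delta/r\}.$$

By (2.4) and the Cauchy–Schwarz inequality, $g^T\hat{\mathcal J}(x)d\ge(1-\eta_{\max})\|g\|^2=8\mu f(x)$. Thus (2.5) gives (3.5) with $q=(1-8\alpha\mu\lambda_*)^{1/2}$. In particular $x^{(k+1)}\in S$, so all iterates remain in $S\subset\overline B_{r/4}$.

By (3.1), the algorithm can stop only at $x^*$. If it does not stop, then $\mathcal F(x^{(k)})\to0$. Hence $x^{(k)}\to x^*$ by (3.1), and $d^{(k)}\to0$ by (3.3). Once $\|d^{(k)}\|\le\delta$, Lemma 3.2 shows that $\lambda=1$ is accepted. $\square$

This contains [11, Theorem 3.4]. That theorem assumes in addition that $\nabla f$ is Lipschitz, and it concludes that the iterates stay in $B_{r/2}$ and converge to $x^*$ with strictly decreasing residual norms.

## 4. Convergence rate

The rates come from the case $\lambda=1$ of (3.4).

**Theorem 4.1.** *Let Assumption 3.1 hold, and let $\{x^{(k)}\}$ be any infinite sequence of iterates of Algorithm 2.1 that converges to $x^*$.*

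- (i) *If $\eta_k\to0$, then $\|x^{(k+1)}-x^*\|=o(\|x^{(k)}-x^*\|)$.*
- (ii) *If $\eta_k=O(\|\mathcal F(x^{(k)})\|)$ and $J$ is Lipschitz near $x^*$, then $\|x^{(k+1)}-x^*\|=O(\|x^{(k)}-x^*\|^2)$.*

*Proof.* Put $e_k=\|x^{(k)}-x^*\|$. The sequence enters $S$, so by Theorem 3.3 we have $x^{(k)}\in S$ and $\lambda^{(k)}=1$ for all large $k$. For these $k$, (3.1) and (3.4) give

$$e_{k+1}\le4K^2(\eta_k+\varepsilon_k)\,e_k,\qquad \varepsilon_k=\kappa\max_{0\le t\le1}\|\mathcal J(x^{(k)}-td^{(k)})-\hat{\mathcal J}(x^{(k)})\|. \tag{4.1}$$

By (3.3) and (3.1), $\|d^{(k)}\|\le8K^2e_k$. Both matrices in $\varepsilon_k$ are therefore evaluated within distance $9K^2e_k$ of $x^*$.

By Lemma 2.2, $\mathcal J$ and $\hat{\mathcal J}$ are continuous and agree at $x^*$. Hence $\varepsilon_k\to0$, which proves (i). In case (ii) they are also Lipschitz near $x^*$, so $\varepsilon_k=O(e_k)$, while $\eta_k=O(e_k)$ by (3.1). Now (4.1) proves (ii). $\square$

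A $C^2$ function has a locally Lipschitz Jacobian, so Theorem 4.1 contains [11, Theorem 4.3]. For both rates, that theorem assumes that $F$ and $f$ are $C^2$ and that $\nabla f$ and $\nabla^2f$ are Lipschitz.

## 5. Conclusion

With exact subproblem solves and a small line search parameter, the local theory of MSPIN rests on two facts. The preconditioned residual is $C^1$ with nonsingular derivative at the root, and the approximate Jacobian is continuous and exact at the root. Given these, inequality (3.4) accounts for termination of the line search, convergence, acceptance of full steps, and the superlinear rate for vanishing forcing terms. Further smoothness is used only for the quadratic rate. Like [11], we do not treat inexact subproblem solves or global convergence.

## Appendix A. An example

For $p>1$, take two scalar blocks and

$$F(u_1,u_2)=(u_1-|u_2|^p,\;u_2),\qquad x^*=0 .$$

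Assumption 2.1 holds, and the sweep gives $\mathcal F=F$. For $u_2\ge0$,

$$\frac{\partial f}{\partial u_2}=u_2-p\,u_1u_2^{p-1}+p\,u_2^{2p-1}.$$

If $p=3/2$, the term in $u_1u_2^{1/2}$ prevents $\nabla f$ from being Lipschitz on any ball about the root. Neither theorem of [11] applies, whereas Theorems 3.3 and 4.1(i) do, given exact sweeps and small $\alpha$ and $r$.

If $p=5/2$, then $F$ is $C^2$, but

$$\frac{\partial^2f}{\partial u_2^2}=1-\frac{15}{4}u_1u_2^{1/2}+10u_2^3\qquad(u_2\ge0),$$

so $\nabla^2f$ is not Lipschitz on any such ball. This case is covered by Theorem 4.1(ii) but not by [11, Theorem 4.3].
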